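\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hp}{\hat{p}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\SDP}{\mathrm{SDP}}
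\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}

\title{Local-to-Global Exactness of SDP Relaxations\\
for Sparse QCQPs with Arbitrary Clique Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask when exactness of the semidefinite programming (SDP) relaxation of a sparse quadratically constrained quadratic program (QCQP) can be certified one clique at a time. The local-to-global theorem of Kojima, Kim and Arima fixes all entries shared by two cliques, and its applications assume that two cliques share at most one node. We replace the equalities on an overlap by inequalities defined by a cone containing certain Schur complements. The resulting theorem contains theirs and can be applied, without solving the SDP, to overlaps of any size. We also prove a converse. If some nonnegative combination of the data matrices is positive definite, then a canonical local condition is necessary and sufficient for the existence of a clique-by-clique rounding, and for exactness of every scenario-tree expansion of the QCQP. This condition involves no decomposition of the data matrices over the cliques. As applications, we determine exactly which convex local QCQPs, and which local QCQPs with one nonconvex constraint, can be attached to arbitrary $Z$-matrix QCQPs along several nodes. In particular, the convexity and $Z$-matrix conditions are the two ends of a family of maximal exactness conditions given by linear matrix inequalities.
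\end{abstract}

\noindent
{\bf Key words.} Quadratically constrained quadratic program, exact SDP relaxation, sparse optimization, clique tree, local-to-global exactness, Schur complement, $Z$-matrix.

\medskip
\noindent
{\bf AMS Classification.} 90C20, 90C22, 90C25, 90C26.

\section{Introduction}

A quadratically constrained quadratic program (QCQP) minimizes a quadratic function subject to quadratic equalities and inequalities. It is NP-hard in general, and its semidefinite programming (SDP) relaxation \cite{Shor} is the usual source of lower bounds. When the relaxation has an optimal solution of rank at most one, it solves the QCQP and is called exact.

Known sufficient conditions for exactness fall into a few families. Besides convexity, there are sign conditions on the data matrices \cite{CD,KK,SL,Zhang}, conditions on individual entries of the dual slack matrices for diagonal, forest and bipartite structures \cite{AFKY1,AFKY2,BY}, and bounds on the number of constraints \cite{Pataki}. Other conditions concern the geometry of the Lagrange multipliers \cite{WK} or rank-one generated cones \cite{AKW,Hil}.

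Kojima, Kim and Arima \cite{KKA}, extending their work on separable problems \cite{KKAsep}, showed that different conditions may be used on different parts of a sparse QCQP. They split the SDP over the maximal cliques of a chordal graph, as in \cite{FKMN}. An optimal solution then induces a sub-SDP on each clique, in which the right-hand sides and all shared entries are fixed. Their main theorem \cite[Theorem~3.2]{KKA} says that the SDP is exact if these sub-SDPs are exact. This hypothesis can hold only if every overlap block of the chosen solution already has rank at most one. Their applications therefore assume a \emph{block-clique} graph, in which two cliques share at most one node. The assumption is restrictive. If the sparsity graph is 2-connected, its only block-clique extension is the complete graph. They also note that their certificates may depend on the chordal extension and on how the data matrices are divided among the cliques, and they leave these choices for future work.

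The purpose of this paper is to remove the block-clique assumption and the dependence on the division of the data. We root the clique tree and attach to each overlap a convex cone of symmetric matrices, called an \emph{interface cone}. The overlap block may then be changed in any way that does not increase its inner product with a member of the cone. If the cone contains the Schur complements generated by the subtree below the overlap, that subtree can follow every such change at no cost. Our main result, Theorem~\ref{th:main}, deduces global exactness from exactness of the sub-SDPs with these one-sided constraints. The overlap blocks of the given solution may have any rank. The theorem of \cite{KKA} is the case in which every interface cone is the whole space.

The second result is a converse. Assume that some nonnegative combination of the data matrices is positive definite. Theorem~\ref{th:iff} shows that a canonical form of the local condition holds if and only if SDP solutions can be rounded clique by clique, and if and only if every scenario-tree expansion of the QCQP has an exact relaxation. The canonical condition uses no division of the data. It holds whenever some division gives a certificate valid for all parameters (Corollary~\ref{co:complete}).

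We then make the local conditions explicit for the interface cone of $Z$-matrices, which on a single node reduces to the diagonal consistency of \cite{KKA}. Theorem~\ref{th:sign} characterizes the local QCQPs compatible with this cone. For convex local QCQPs we obtain a criterion with any number of shared nodes, a case excluded in \cite[Remark~4.2]{KKA}, and a sufficient test by linear matrix inequalities (LMIs). It gives a family of maximal cones of data matrices with exact relaxations, whose two ends are the convex class and the class of \cite{KK}. We also treat dense nonconvex local QCQPs with one constraint on their unshared variables.

Larger overlaps have been studied in other settings. Hildebrand \cite{Hil} glues rank-one generated cones along full faces; this concerns homogeneous constraints and not arbitrary right-hand sides. Khajavirad \cite{Kha} constructs tight strengthened relaxations of sparse box-constrained problems. For sparse moment relaxations, Lasserre's extraction theorem \cite{Las} requires overlaps of rank one, Nie et al.\ \cite{NQTZ} characterize tightness of a given instance by sparse nonnegativity certificates, and Sun \cite{Sun} extends local atoms when the optimal value is already known to be exact.

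Several of our tools are classical. Passing Schur complements along a clique tree is the basis of multifrontal factorization; see \cite{VA}. Lemma~\ref{le:transport} is a variant of the description of an SDP relaxation by convex aggregated inequalities \cite{FK,WK}. Rounding to the square roots of the diagonal entries comes from \cite{KK,Zhang}, and the multipliers in Theorem~\ref{th:convex} follow the slack-variable technique of robust control \cite{OS}.

Section~\ref{se:prelim} fixes the notation and proves the lemma that moves an overlap block. Section~\ref{se:main} contains the main theorem and its converse. Section~\ref{se:classes} treats the classes of local QCQPs, Section~\ref{se:examples} gives examples, and Section~\ref{se:conclusion} concludes.

\section{QCQP, SDP relaxation, and clique trees}\label{se:prelim}

Let $N=\{1,\ldots,n\}$. For $C\subseteq N$, we write $\R^C$, $\Sy^C$ and $\Sy^C_+$ for the vectors, symmetric matrices and positive semidefinite matrices indexed by $C$. Subvectors and principal submatrices are written $x^C$ and $X^C$, and $I^C$ is the identity in $\Sy^C$. A matrix is padded with zeros when it is added to, or paired with, a larger one. The spaces $\R^\emptyset$ and $\Sy^\emptyset$ consist of one point, and the empty matrix counts as positive definite. All cones are convex and contain the zero matrix; they need not be closed. For a cone $\cM\subseteq\Sy^C$, we write
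\[
Y'\le_{\cM}Y \quad\text{if}\quad \ip{M}{Y'}\le\ip{M}{Y}\ \text{ for every } M\in\cM .
\]
For $\cM=\Sy^C$ this means $Y'=Y$.

\subsection{QCQP and its SDP relaxation}

Given data matrices $A_0,\ldots,A_m\in\Sy^N$ and $b\in\R^m$, consider the QCQP
\begin{equation}\label{eq:qcqp}
\zeta=\inf\{\ip{A_0}{xx^\top}: x\in\R^N,\ \ip{A_k}{xx^\top}\le b_k\ (k=1,\ldots,m)\}
\end{equation}
and its SDP relaxation
\begin{equation}\label{eq:sdp}
\eta=\inf\{\ip{A_0}{X}: X\in\Sy^N_+,\ \ip{A_k}{X}\le b_k\ (k=1,\ldots,m)\}.
\end{equation}
An equality is written as two inequalities. Linear terms are represented with an extra variable whose square is fixed to $1$. As in \cite{KKA}, an SDP is \emph{exact} if it has an optimal solution of rank at most one whenever it has an optimal solution.

\subsection{Rooted clique trees}

Let $C_1,\ldots,C_{\hp}$ be sets with union $N$. Put $V_0=\emptyset$ and
\[
V_p=C_1\cup\cdots\cup C_p,\qquad S_p=C_p\cap V_{p-1},\qquad K_p=C_p\setminus V_{p-1}.
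\]
We assume that each $p\ge2$ has a \emph{parent} $\pi(p)<p$ with $S_p\subseteq C_{\pi(p)}$, and we write $\ch(p)=\{q:\pi(q)=p\}$. We call $S_p$ a \emph{separator}; note that $S_1=\emptyset$. We also assume that there is a \emph{decomposition}
\begin{equation}\label{eq:dec}
A_k=\sum_{p=1}^{\hp}A^p_k,\qquad A^p_k\in\Sy^{C_p}\qquad(k=0,\ldots,m).
\end{equation}
Both assumptions hold for the maximal cliques of any chordal extension of the aggregate sparsity pattern graph of $A_0,\ldots,A_m$, numbered along a rooted clique tree \cite{BP}. We call the sets $C_p$ cliques, but we do not require them to be maximal. Put
\[
\cA=\cone\{A_0,\ldots,A_m\},\qquad \cA_p=\cone\{A^p_0,\ldots,A^p_m\}.
\]
We use the following case of the completion theorem of Grone et al.\ \cite{GJSW}.

\begin{lemma}\label{le:glue}
If $X\in\Sy^V_+$ and $Y\in\Sy^C_+$ satisfy $X^{V\cap C}=Y^{V\cap C}$, then there is an $\overline X\in\Sy^{V\cup C}_+$ with $\overline X^V=X$ and $\overline X^C=Y$.
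\end{lemma}

\subsection{Cones of Schur complements}

Let $C$ be the disjoint union of $S$ and $K$. For $L\in\Sy^C$ with $L^K\succ0$, let
\[
L/K=L^S-L_{SK}(L^K)^{-1}L_{KS}\in\Sy^S ,
\]
where $L_{SK}$ and $L_{KS}$ are the off-diagonal blocks. For every $U\in\Sy^S_+$ and $\beta\in\R$,
\begin{gather}
\min\{\ip{L}{Y}:Y\in\Sy^C_+,\ Y^S=U\}=\ip{L/K}{U},\label{eq:schur}\\
\{Y\in\Sy^C_+: Y^S=U,\ \ip{L}{Y}\le\beta\}\ \text{ is compact}.\label{eq:compact}
\end{gather}
Indeed, $L-L/K\succeq0$, and the minimum in \eqref{eq:schur} is attained at $EUE^\top$, where $Ez=(z,-(L^K)^{-1}L_{KS}z)$. Statement \eqref{eq:compact} holds because $L+\kappa I^S\succ0$ for large $\kappa$.

A cone $\cL\subseteq\Sy^C$ is \emph{$K$-definite} if it contains an $L$ with $L^K\succ0$. We define
\[
\cL/K=\cone\{L/K: L\in\cL,\ L^K\succ0\}\subseteq\Sy^S .
\]
The next lemma describes the changes of the block $Y^S$ that the rest of $Y$ can follow.

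\begin{lemma}\label{le:transport}
Let $\cL\subseteq\Sy^C$ be $K$-definite. Suppose that $Y\in\Sy^C_+$, $W\in\Sy^S_+$ and $W\le_{\cL/K}Y^S$. Then there is a $Y'\in\Sy^C_+$ with $(Y')^S=W$ and $Y'\le_{\cL}Y$.
\end{lemma}

\begin{proof}
Let $\cY=\{Y'\in\Sy^C_+:(Y')^S=W\}$, and fix $L_0\in\cL$ with $L_0^K\succ0$. We first show that, for any $L_1,\ldots,L_r\in\cL$ and $\epsilon>0$, some $Y'\in\cY$ satisfies $\ip{L_j}{Y'-Y}<\epsilon$ for $j=0,\ldots,r$.

Suppose not. Separate the convex set $\{(\ip{L_j}{Y'-Y})_j:Y'\in\cY\}$ from $(-\infty,\epsilon)^{r+1}$. This gives a convex combination $L$ of $L_0,\ldots,L_r$ with $\ip{L}{Y'-Y}\ge\epsilon$ for all $Y'\in\cY$. Since $\cY+\Sy^K_+\subseteq\cY$, we have $L^K\succeq0$. Thus $L(t)=L+tL_0$ lies in $\cL$ and satisfies $L(t)^K\succ0$ for $t>0$. By \eqref{eq:schur} and the assumption on $W$,
\begin{align*}
\epsilon+t\bigl(\ip{L_0/K}{W}-\ip{L_0}{Y}\bigr)
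&\le\min_{Y'\in\cY}\ip{L(t)}{Y'-Y}\\
&=\ip{L(t)/K}{W}-\ip{L(t)}{Y}\\
&\le\ip{L(t)/K}{W-Y^S}\le0 .
\end{align*}
This is false for small $t$.

Hence the sets $\{Y'\in\cY:\ip{L_0}{Y'-Y}\le1,\ \ip{L}{Y'-Y}\le\epsilon\}$, indexed by $L\in\cL$ and $\epsilon>0$, have the finite intersection property. They are compact by \eqref{eq:compact}, and any common point is the required $Y'$.
\end{proof}

\section{Local-to-global exactness via interface cones}\label{se:main}

\subsection{Clique-wise subproblems with one-sided consistency}

Choose a cone $\cM_p\subseteq\Sy^{S_p}$ for each $p$, called an \emph{interface cone}, and put
\begin{equation}\label{eq:Lp}
\cL_p=\cA_p+\sum_{q\in\ch(p)}\cM_q\subseteq\Sy^{C_p}.
\end{equation}

\begin{definition}\label{de:adm}
The interface cones are \emph{admissible} if, for every $p$, either $\cM_p=\Sy^{S_p}$, or $\cL_p$ is $K_p$-definite and $\cL_p/K_p\subseteq\cM_p$.
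\end{definition}

The condition at $p$ involves only the data of $C_p$ and the cones on its separators. At the root it always holds.

Let $\tX$ be an optimal solution of SDP~\eqref{eq:sdp}, and let $\tilde\delta^p_k=\ip{A^p_k}{\tX^{C_p}}$ for $k=0,\ldots,m$. For $W\in\Sy^{S_p}_+$, we define the local sub-SDP
\[
\SDP_p(W):\qquad
\inf\left\{\ip{A^p_0}{Y}:
\begin{array}{l}
Y\in\Sy^{C_p}_+,\quad Y^{S_p}=W,\\
\ip{A^p_k}{Y}\le\tilde\delta^p_k\quad(k=1,\ldots,m),\\
Y^{S_q}\le_{\cM_q}\tX^{S_q}\quad(q\in\ch(p))
\end{array}\right\}.
\]
The block $W$ is prescribed by the parent. The blocks shared with the children may differ from those of $\tX$, so their ranks may drop.

\subsection{The main theorem}

By \emph{boundary sets} we mean sets $\Gamma_p\subseteq\R^{S_p}$ $(p=1,\ldots,\hp)$ with $\Gamma_1=\R^\emptyset$. They record which vectors a parent may pass to a child. One may always take $\Gamma_p=\R^{S_p}$.

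\begin{theorem}\label{th:main}
Let the interface cones be admissible, and let $\tX$ be an optimal solution of SDP~\eqref{eq:sdp}.
\begin{itemize}
\item[(i)] If $W\in\Sy^{S_p}_+$ and $W\le_{\cM_p}\tX^{S_p}$, then $\SDP_p(W)$ has an optimal solution, and its optimal value is at most $\tilde\delta^p_0$.
\item[(ii)] For $p=1,\ldots,\hp$ in turn, let $Y^p$ be any optimal solution of $\SDP_p(W_p)$, where $W_1$ is the empty matrix and $W_p=(Y^{\pi(p)})^{S_p}$ for $p\ge2$. Then SDP~\eqref{eq:sdp} has an optimal solution $X$ with $X^{C_p}=Y^p$ for all $p$.
\item[(iii)] Suppose that there are boundary sets with the following property. For every $p$ and every $z\in\Gamma_p$ with $zz^\top\le_{\cM_p}\tX^{S_p}$, the problem $\SDP_p(zz^\top)$ has an optimal solution $yy^\top$ with $y^{S_p}=z$ and $y^{S_q}\in\Gamma_q$ $(q\in\ch(p))$. Then SDP~\eqref{eq:sdp} is exact.
\end{itemize}
In particular, SDP~\eqref{eq:sdp} is exact if $\SDP_p(zz^\top)$ is exact for all $p$ and all $z$ with $zz^\top\le_{\cM_p}\tX^{S_p}$.
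\end{theorem}

\begin{proof}
Call $Y$ \emph{good} for $(p,W)$ if it is feasible for $\SDP_p(W)$ with objective value at most $\tilde\delta^p_0$. By \eqref{eq:Lp}, this is equivalent to
\begin{equation}\label{eq:good}
Y\in\Sy^{C_p}_+,\qquad Y^{S_p}=W,\qquad Y\le_{\cL_p}\tX^{C_p}.
\end{equation}
We begin with two observations.

(a) \emph{If $W\in\Sy^{S_p}_+$ and $W\le_{\cM_p}\tX^{S_p}$, then a good matrix for $(p,W)$ exists.} If $\cM_p=\Sy^{S_p}$, then $W=\tX^{S_p}$ and $\tX^{C_p}$ is good. Otherwise $\cL_p$ is $K_p$-definite and $W\le_{\cL_p/K_p}\tX^{S_p}$, so Lemma~\ref{le:transport} gives \eqref{eq:good}.

(b) \emph{Let each $Y^p$ be good for $(p,W_p)$, with $W_p$ defined as in (ii). Then some $X\in\Sy^N_+$ satisfies $X^{C_p}=Y^p$ for all $p$, every such $X$ is optimal, and $\ip{A^p_0}{Y^p}=\tilde\delta^p_0$ for all $p$.} We obtain $X$ by applying Lemma~\ref{le:glue} to $V_{p-1}$ and $C_p$ for $p=2,\ldots,\hp$. By \eqref{eq:dec},
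\[
\ip{A_k}{X}=\sum_p\ip{A^p_k}{Y^p}\le\sum_p\tilde\delta^p_k=\ip{A_k}{\tX}\qquad(k=0,\ldots,m).
\]
So $X$ is feasible. Since $\tX$ is optimal, equality holds term by term for $k=0$.

(i) In view of (a), only attainment remains to be proved. If $\cL_p$ is $K_p$-definite, the good matrices form a nonempty compact set by \eqref{eq:compact}, and we are done. Otherwise $\cM_p=\Sy^{S_p}$ and $W=\tX^{S_p}$. Let $Y$ be good for $(p,W)$. Set $Y^q=\tX^{C_q}$ for $q<p$ and $Y^p=Y$. For $q>p$ in turn, choose a good $Y^q$ for $(q,W_q)$. This is possible by (a), because $W_q\le_{\cM_q}\tX^{S_q}$ is one of the constraints satisfied by $Y^{\pi(q)}$. By (b), $\ip{A^p_0}{Y}=\tilde\delta^p_0$. Hence every good matrix is optimal.

(ii) By (i) and induction on $p$, each $Y^p$ exists and is good. Now apply (b).

(iii) Choose $y^1,\ldots,y^{\hp}$ in turn by applying the hypothesis to $z=(y^{\pi(p)})^{S_p}$, or to the empty vector if $p=1$. The choice of $y^{\pi(p)}$ ensures that $z\in\Gamma_p$ and $zz^\top\le_{\cM_p}\tX^{S_p}$. These vectors agree on the separators, so there is an $x\in\R^N$ with $x^{C_p}=y^p$ for all $p$. Each $y^p(y^p)^\top$ is good by (i), and therefore $xx^\top$ is optimal by (b).

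For the last statement take $\Gamma_p=\R^{S_p}$. A feasible solution $yy^\top$ of $\SDP_p(zz^\top)$ has $y^{S_p}=\pm z$, and we may replace $y$ by $-y$.
\end{proof}

\begin{remark}\label{re:kka}
The cones $\cM_p=\Sy^{S_p}$ are admissible for all data. With this choice $W=\tX^{S_p}$, and $\SDP_p(W)$ fixes the blocks of $Y$ on all separators of $C_p$. In a clique tree, these blocks contain exactly the entries that $C_p$ shares with other cliques. Thus $\SDP_p(W)$ is the induced sub-SDP of \cite{KKA}, and we recover \cite[Theorem~3.2]{KKA}. Example~\ref{ex:one} shows that the extension is strict.
\end{remark}

\subsection{A necessary and sufficient condition}

Since $\tX$ is not known in advance, we now consider a form of the local hypothesis that does not refer to it.

\begin{definition}\label{de:local}
A family of cones $\cL_p\subseteq\Sy^{C_p}$ $(p=1,\ldots,\hp)$ is \emph{locally exact} if there are boundary sets for which the following holds for every $p$.
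\begin{itemize}
\item[$(\mathrm{L}_p)$] For all $z\in\Gamma_p$ and $Y\in\Sy^{C_p}_+$ with $Y^{S_p}=zz^\top$, there is a $y\in\R^{C_p}$ with $y^{S_p}=z$, $y^{S_q}\in\Gamma_q$ $(q\in\ch(p))$ and $yy^\top\le_{\cL_p}Y$.
\end{itemize}
\end{definition}

Let $\cL_p$ be given by \eqref{eq:Lp} with admissible interface cones. Applying $(\mathrm{L}_p)$ to the optimal solution provided by Theorem~\ref{th:main}(i), we obtain the hypothesis of Theorem~\ref{th:main}(iii) at $p$, for every $b$ and every $\tX$. If $\cL_p$ is $K_p$-definite, then $(\mathrm{L}_p)$ says precisely that the sub-SDP is exact, in the sense of that hypothesis, for all values of its parameters. Indeed, each $Y$ is feasible for the parameters that it induces itself, and the optimum is then attained by \eqref{eq:compact}.

In the rest of this section, we assume that $\cA$ contains a positive definite matrix. This holds, for example, if the QCQP has a ball constraint or an upper bound on each $x_i^2$. Define
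\begin{equation}\label{eq:canon}
\cF_{\hp}=\cA,\qquad \cF_{p-1}=\cF_p/K_p\subseteq\Sy^{V_{p-1}},\qquad \cG_p=\{F^{C_p}:F\in\cF_p\}.
\end{equation}
Each $\cF_p$ contains a positive definite matrix. We call $\cG_1,\ldots,\cG_{\hp}$ the \emph{canonical cones}. They do not involve the decomposition \eqref{eq:dec}.

If $L\in\Sy^{C_p}$, $L^{K_p}\succ0$ and $R\in\Sy^{V_{p-1}}$, then
\begin{equation}\label{eq:add}
(L+R)/K_p=L/K_p+R,\qquad L/K_p\in\Sy^{S_p}.
\end{equation}
Since $S_p\subseteq C_{\pi(p)}$, backward induction gives $\cF_p\subseteq\sum_{q\le p}\Sy^{C_q}$. The rows of $F\in\cF_p$ indexed by $K_p$ therefore vanish outside $C_p$. Consequently, if $U,U'\in\Sy^{V_p}$ have the same block on $V_{p-1}$, then
\begin{equation}\label{eq:loc}
U'\le_{\cF_p}U\quad\Longleftrightarrow\quad (U')^{C_p}\le_{\cG_p}U^{C_p}.
\end{equation}

We compare local exactness with two global properties. A \emph{sequential rounding} for $\cA$ is a map $\rho:\Sy^N_+\to\R^N$ such that
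\begin{equation}\label{eq:round}
\rho(X)\rho(X)^\top\le_{\cA}X,\qquad \rho(X)^{V_p}\text{ depends only on }X^{V_p}\quad(p=1,\ldots,\hp).
\end{equation}
Such a map fixes the variables of each clique without reading the later cliques. No continuity is required.

A \emph{scenario expansion} of QCQP~\eqref{eq:qcqp} is a multistage version of it in which $x^{K_p}$ is chosen at stage $p$. Formally, take a finite set $\Omega$ with equivalence relations $\sim_1,\ldots,\sim_{\hp}$, each refining the previous one. Introduce one copy of the variables $x^{K_p}$ for each class of $\sim_p$. For $\omega\in\Omega$, let $x(\omega)\in\R^N$ consist of the copies belonging to the classes of $\omega$. The expansion is the QCQP
\[
\inf\Bigl\{\sum_{\omega\in\Omega}c_\omega\,x(\omega)^\top A_0x(\omega):\
x(\omega)^\top A_kx(\omega)\le b_k(\omega)\ \ (k=0,\ldots,m,\ \omega\in\Omega)\Bigr\},
\]
where $c_\omega\ge0$ and $b_k(\omega)\in\R\cup\{+\infty\}$. The index $k=0$ allows bounds on the scenario costs. QCQP~\eqref{eq:qcqp} is itself an expansion with one scenario.

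\begin{theorem}\label{th:iff}
Assume that $\cA$ contains a positive definite matrix. The following are equivalent.
\begin{itemize}
\item[(i)] The canonical cones are locally exact.
\item[(ii)] There is a sequential rounding for $\cA$.
\item[(iii)] Every scenario expansion of QCQP~\eqref{eq:qcqp} has an exact SDP relaxation.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). By induction on $p$, we define maps $\rho_p:\Sy^{V_p}_+\to\R^{V_p}$ such that $v=\rho_p(U)$ satisfies
\[
v^{V_{p-1}}=\rho_{p-1}(U^{V_{p-1}}),\qquad vv^\top\le_{\cF_p}U,\qquad v^{S_q}\in\Gamma_q\ \text{ if }\pi(q)\le p .
\]
The map $\rho_0$ is trivial. Given $U\in\Sy^{V_p}_+$, let $u=\rho_{p-1}(U^{V_{p-1}})$, so that $u^{S_p}\in\Gamma_p$. Lemma~\ref{le:transport} gives a $U'\in\Sy^{V_p}_+$ with $(U')^{V_{p-1}}=uu^\top$ and $U'\le_{\cF_p}U$. Apply $(\mathrm{L}_p)$ for $\cG_p$ to $z=u^{S_p}$ and $Y=(U')^{C_p}$, and put $v=(u,y^{K_p})$. Then $vv^\top\le_{\cF_p}U'$ by \eqref{eq:loc}, so $v$ has the three properties. Take $\rho=\rho_{\hp}$.

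\smallskip
(ii)$\Rightarrow$(i). Let $\cU_p$ be the set of all $u\in\R^{V_p}$ for which some map $\rho$, defined on $\{X\in\Sy^N_+:X^{V_p}=uu^\top\}$, satisfies \eqref{eq:round} and $\rho(X)^{V_p}=u$. We call $\rho$ a \emph{witness} for $u$. By (ii), $\cU_0=\R^\emptyset$.

\emph{Step 1.} Every witness for $u\in\cU_p$ satisfies
\begin{equation}\label{eq:stage}
\bigl(\rho(X)\rho(X)^\top\bigr)^{V_q}\le_{\cF_q}X^{V_q}\qquad(p\le q\le\hp).
\end{equation}
This holds for $q=\hp$. Suppose it holds for some $q>p$ and all $X$, and let $F\in\cF_q$ with $F^{K_q}\succ0$. By \eqref{eq:schur}, there is an $X'\in\Sy^N_+$ with $(X')^{V_{q-1}}=X^{V_{q-1}}$ and $\ip{F}{X'}=\ip{F/K_q}{X}$. It lies in the domain of $\rho$, and $\rho(X')$ agrees with $\rho(X)$ on $V_{q-1}$. Using \eqref{eq:schur} again, we get
\[
\ip{F/K_q}{\rho(X)\rho(X)^\top}\le\ip{F}{\rho(X')\rho(X')^\top}\le\ip{F}{X'}=\ip{F/K_q}{X}.
\]
The matrices $F/K_q$ generate $\cF_{q-1}$, so \eqref{eq:stage} holds for $q-1$.

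\emph{Step 2.} Let $u\in\cU_{p-1}$, and let $U\in\Sy^{V_p}_+$ satisfy $U^{V_{p-1}}=uu^\top$. We show that some $v\in\cU_p$ satisfies $v^{V_{p-1}}=u$ and $vv^\top\le_{\cF_p}U$.

Fix $F_*$ in the relative interior of $\cF_p$. Let $U_*$ minimize $\ip{F_*}{\cdot}$ over
\begin{equation}\label{eq:set}
\{U'\in\Sy^{V_p}_+:(U')^{V_{p-1}}=uu^\top,\ U'\le_{\cF_p}U\}.
\end{equation}
This set contains $U$ and is compact by \eqref{eq:compact}. Let $\rho$ be a witness for $u$, and let $v$ be the common value of $\rho(X)^{V_p}$ for all $X\in\Sy^N_+$ with $X^{V_p}=U_*$. By Step~1, $vv^\top\le_{\cF_p}U_*$, so $vv^\top$ belongs to \eqref{eq:set}. The linear function $F\mapsto\ip{F}{U_*-vv^\top}$ is nonnegative on $\cF_p$, and it vanishes at $F_*$ by the choice of $U_*$. It therefore vanishes on $\cF_p$. In particular, the reverse inequality $U_*\le_{\cF_p}vv^\top$ also holds.

It remains to construct a witness for $v$. For $X\in\Sy^N_+$ with $X^{V_p}=vv^\top$, define $\tau(X)\in\Sy^N_+$ as follows. Start with $\tau(X)^{V_p}=U_*\le_{\cF_p}X^{V_p}$. For $q=p+1,\ldots,\hp$, use Lemma~\ref{le:transport} to extend $\tau(X)^{V_{q-1}}$ to a positive semidefinite matrix $\tau(X)^{V_q}\le_{\cF_q}X^{V_q}$. The input to this step is determined by $X^{V_q}$, so we can make a choice that depends only on $X^{V_q}$. Then $\tau(X)\le_{\cA}X$, and $X\mapsto\rho(\tau(X))$ is a witness for $v$.

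\emph{Step 3.} Put $\Gamma_p=\{u^{S_p}:u\in\cU_{p-1}\}$. Let $z=u^{S_p}$ with $u\in\cU_{p-1}$, and let $Y\in\Sy^{C_p}_+$ satisfy $Y^{S_p}=zz^\top$. Lemma~\ref{le:glue} combines $uu^\top$ and $Y$ into a matrix $U\in\Sy^{V_p}_+$. Take $v$ from Step~2 and put $y=v^{C_p}$. Then $y^{S_p}=z$, and $yy^\top\le_{\cG_p}Y$ by \eqref{eq:loc}. For $q\in\ch(p)$, repeated use of Step~2, with matrices padded by zeros, extends $v$ to a member of $\cU_{q-1}$. Hence $y^{S_q}\in\Gamma_q$, and $(\mathrm{L}_p)$ holds.

\smallskip
(ii)$\Rightarrow$(iii). Take an optimal solution of the relaxation of an expansion, and let $X(\omega)\in\Sy^N_+$ be its principal submatrix for the variables $x(\omega)$. If $\omega\sim_p\omega'$, then $X(\omega)$ and $X(\omega')$ agree on $V_p$, and so do their images under $\rho$. Thus $x(\omega)=\rho(X(\omega))$ is a well-defined point of the expansion. By \eqref{eq:round}, it is feasible and its objective value does not exceed the SDP value.

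\smallskip
(iii)$\Rightarrow$(ii). Introduce an unknown $\xi_p(U)\in\R^{K_p}$ for each $p$ and each $U\in\Sy^{V_p}_+$, and set $\rho(X)^{K_p}=\xi_p(X^{V_p})$. We must choose the unknowns so that the condition
\[
\mathrm{E}(X):\qquad\rho(X)\rho(X)^\top\le_{\cA}X
\]
holds for every $X\in\Sy^N_+$. Each $\mathrm{E}(X)$ is a closed condition on finitely many unknowns.

Let $\Omega\subseteq\Sy^N_+$ be finite. Consider the expansion in which $X\sim_pX'$ means $X^{V_p}=(X')^{V_p}$, with $c_X=0$ and $b_k(X)=\ip{A_k}{X}$. Its relaxation is feasible. To see this, list the scenarios in any order. A scenario $X$ shares with its predecessors exactly its variables indexed by $V_p$, where $p$ is the largest index such that $X\sim_pX'$ for some predecessor $X'$, and $p=0$ if there is none. Since $X$ and $X'$ agree on $V_p$, Lemma~\ref{le:glue} allows us to attach the scenarios one by one. The objective is zero, so the relaxation has an optimal solution. By (iii), the conditions $\mathrm{E}(X)$, $X\in\Omega$, can be satisfied simultaneously.

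Choose $A\in\cA$ with $A\succeq I^N$. If $\overline U\in\Sy^N_+$ is $U\in\Sy^{V_p}_+$ padded with zeros, then $\mathrm{E}(\overline U)$ confines $\xi_p(U)$ to the ball $\|\xi_p(U)\|^2\le\ip{A}{\overline U}$. Given finitely many conditions, add $\mathrm{E}(\overline U)$ for each unknown $\xi_p(U)$ occurring in them, and solve the enlarged system. Keep the values of these unknowns and set all others to zero. This satisfies the given conditions within the product of all the balls. That product is compact by Tychonoff's theorem, so one of its points satisfies every $\mathrm{E}(X)$.
\end{proof}

The next result shows that interface cones account for every sequential rounding that respects a given decomposition, and that the canonical cones are at least as good as any decomposition.

\begin{corollary}\label{co:complete}
Assume that $\cA$ contains a positive definite matrix. Fix a decomposition \eqref{eq:dec}, and let $\cA'=\cA_1+\cdots+\cA_{\hp}$. There are admissible interface cones for which the cones \eqref{eq:Lp} are locally exact if and only if there is a sequential rounding for $\cA'$. In that case, the canonical cones of $\cA$ are locally exact.
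\end{corollary}

\begin{proof}
The cone $\cA'$ is finitely generated and contains $\cA$, so Theorem~\ref{th:iff} applies to it. Let $\cF'_p$ and $\cG'_p$ be the cones \eqref{eq:canon} built from $\cA'$. For given interface cones, put
\[
\cR_p=\sum_{q<p}\cA_q+\sum_{q:\ \pi(q)<p<q}\cM_q\subseteq\Sy^{V_{p-1}},\qquad \cH_p=\cL_p+\cR_p .
\]
Then $\cH_{\hp}=\cA'$ and $\cH_{p-1}=\cM_p+\cR_p$ for $p\ge2$. If $\cL_p/K_p\subseteq\cM_p$ for all $p$, backward induction with \eqref{eq:add} gives
\begin{equation}\label{eq:incl}
\cF'_p\subseteq\cH_p\qquad(p=1,\ldots,\hp).
\end{equation}

Admissible cones satisfy \eqref{eq:incl}, and hence $\cG'_p\subseteq\cL_p+\Sy^{S_p}$. In $(\mathrm{L}_p)$, the matrices $yy^\top$ and $Y$ agree on $S_p$. So $(\mathrm{L}_p)$ for $\cL_p$ implies $(\mathrm{L}_p)$ for $\cG'_p$, and Theorem~\ref{th:iff} gives a sequential rounding for $\cA'$.

Conversely, suppose that such a rounding exists. Define $\cM_p=\cL_p/K_p$ for $p=\hp,\ldots,1$. Since $\cF'_p$ contains a positive definite matrix, \eqref{eq:incl} shows that $\cL_p$ is $K_p$-definite. These cones are therefore admissible. We claim that $\cH_p\subseteq\cl\cF'_p$, which is clear for $p=\hp$. Assume it for some $p\ge2$, and let $R\in\cR_p$ and $L\in\cL_p$ with $L^{K_p}\succ0$. The map $F\mapsto F/K_p$ is continuous on the open set $\{F:F^{K_p}\succ0\}$. Hence
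\[
t(L/K_p)+R=(tL+R)/K_p\in\cl\cF'_{p-1}\qquad(t>0).
\]
Taking $R=0$ gives $\cM_p\subseteq\cl\cF'_{p-1}$, and letting $t\to0$ gives $\cR_p\subseteq\cl\cF'_{p-1}$. This proves the claim. It follows that $\cL_p\subseteq\cl\cG'_p$. The cones $\cG'_p$ are locally exact by Theorem~\ref{th:iff}, and so are the cones $\cL_p$.

Finally, a sequential rounding for $\cA'$ is also one for $\cA\subseteq\cA'$, so the last statement follows from Theorem~\ref{th:iff}.
\end{proof}

Condition (ii) of Theorem~\ref{th:iff} depends on the cliques only through the chain $V_1\subseteq\cdots\subseteq V_{\hp}$. Two chordal extensions with the same chain thus give the same answer, and passing to a subchain preserves the condition.

\section{Sub-QCQPs with several shared nodes}\label{se:classes}

Let $\cZ^S\subseteq\Sy^S$ be the cone of $Z$-matrices, that is, of matrices with nonpositive off-diagonal entries. In this section we use
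\begin{equation}\label{eq:signint}
\cM_p=\cZ^{S_p},\qquad \Gamma_p=\R^{S_p}_+\cup(-\R^{S_p}_+).
\end{equation}
The relation $U'\le_{\cZ^S}U$ means that the diagonals agree and $U'_{ij}\ge U_{ij}$ for $i\ne j$. If $|S_p|\le1$, then \eqref{eq:signint} gives $\cM_p=\Sy^{S_p}$ and $\Gamma_p=\R^{S_p}$, as in \cite{KKA}. All results below may also be applied after changing the signs of some variables.

\subsection{Sub-QCQPs characterized by signs of Schur complements}

Let $C$ be the disjoint union of a set $D$ of shared nodes and a set $J$ of private nodes. Let $\cB\subseteq\Sy^C$ be a finitely generated $J$-definite cone. Consider the following conditions.
\begin{itemize}
\item[(A)] $\cB/J\subseteq\cZ^D$.
\item[(B)] For all $u\in\R^D_+$ and $Y\in\Sy^C_+$ with $Y^D=uu^\top$, there is a $y\in\R^C$ with $y^D=u$ and $yy^\top\le_{\cB}Y$.
\end{itemize}
Condition (B) is an ordinary exactness property of the QCQP in the private variables, with the shared variables replaced by numbers. Condition (A) prescribes no signs for the entries of the data matrices themselves.

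\begin{theorem}\label{th:sign}
The following are equivalent.
\begin{itemize}
\item[(i)] Conditions {\rm(A)} and {\rm(B)} hold.
\item[(ii)] For every $Y\in\Sy^C_+$, there is a $y\in\R^C$ with $y_i=\sqrt{Y_{ii}}$ $(i\in D)$ and $yy^\top\le_{\cB+\cZ^D}Y$.
\item[(iii)] Every QCQP whose data matrices lie in $\cB+\cZ^D$ has an exact SDP relaxation.
\end{itemize}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $u_i=\sqrt{Y_{ii}}$ for $i\in D$. Since $Y_{ij}\le u_iu_j$, we have $uu^\top\le_{\cZ^D}Y^D$. By (A) and Lemma~\ref{le:transport}, some $Y'\in\Sy^C_+$ satisfies $(Y')^D=uu^\top$ and $Y'\le_{\cB}Y$. Apply (B) to $Y'$.

(ii)$\Rightarrow$(iii). Apply (ii) to an optimal solution.

(iii)$\Rightarrow$(i). For $Y\in\Sy^C_+$, the relation $yy^\top\le_{\cB+\cZ^D}Y$ is a finite system of quadratic inequalities in $y$. Its relaxation has the feasible point $Y$. By (iii) with the zero objective, it has a solution $y$. If $Y^D=uu^\top$ with $u\ge0$, then $y_i^2=u_i^2$ and $y_iy_j\ge u_iu_j$ on $D$. This forces $y^D=\pm u$, which proves (B).

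Now let $B\in\cB$ with $B^J\succ0$, and let $i\ne j$ be in $D$. Put $U=e_ie_i^\top+e_je_j^\top\in\Sy^D$. By \eqref{eq:schur}, we can choose $Y$ with $Y^D=U$ and $\ip{B}{Y}=\ip{B/J}{U}$. The corresponding $y$ has $y^D=\pm(e_i+e_j)$, so
\[
\ip{B/J}{U}+2[B/J]_{ij}\le\ip{B}{yy^\top}\le\ip{B}{Y}=\ip{B/J}{U}.
\]
Hence $[B/J]_{ij}\le0$, which proves (A).
\end{proof}

For a clique $C_p$, let $D_p=S_p\cup\bigcup_{q\in\ch(p)}S_q$ and $J_p=C_p\setminus D_p$. Any further node of $C_p$ can be placed in $D_p$ by attaching to $C_p$ a one-node child with zero data. In particular, if all $A^p_k$ are $Z$-matrices, we may take $J_p=\emptyset$, and then (A) and (B) hold trivially.

\begin{corollary}\label{co:global}
Suppose that every clique $C_p$ is of one of the following two types.
\begin{itemize}
\item[(a)] The cone $\cA_p$ is $J_p$-definite and satisfies {\rm(A)} and {\rm(B)} with $D=D_p$ and $J=J_p$.
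\item[(b)] The separators $S_p$ and $S_q$ $(q\in\ch(p))$ have at most one node each, and $\SDP_p(\tX^{S_p})$, formed with \eqref{eq:signint}, is exact for every optimal solution $\tX$ of SDP~\eqref{eq:sdp}.
\end{itemize}
Then SDP~\eqref{eq:sdp} is exact.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{th:main} with \eqref{eq:signint}. At a clique of type (b), the adjacent interface cones and boundary sets are whole spaces. So admissibility and the hypothesis of Theorem~\ref{th:main}(iii) hold there.

Let $C_p$ be of type (a), and put $P=D_p\setminus S_p$, so that $K_p=J_p\cup P$. Each node of $P$ lies in the separator of a child, and hence $I^P\in\cL_p$. Adding a large multiple of $I^P$ to a member of $\cA_p$ that is positive definite on $J_p$ shows that $\cL_p$ is $K_p$-definite.

Let $L\in\cL_p$ with $L^{K_p}\succ0$. Write $L=B+M$ with $B\in\cA_p$ and $M\in\cZ^{D_p}$. By (A), $Q=L/J_p=B/J_p+M$ is a $Z$-matrix, and $Q^P\succ0$. A positive definite $Z$-matrix has an entrywise nonnegative inverse, and $Q_{S_pP}$ is entrywise nonpositive. Therefore
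\[
L/K_p=Q/P=Q^{S_p}-Q_{S_pP}(Q^P)^{-1}Q_{PS_p}\in\cZ^{S_p}.
\]
This proves admissibility at $p$. Since $\cL_p\subseteq\cA_p+\cZ^{D_p}$, Theorem~\ref{th:sign}(ii) gives $(\mathrm{L}_p)$ for $z\ge0$. For $z\le0$, replace $y$ by $-y$.
\end{proof}

Type (b) is the situation of \cite{KKA}, so their local classes can be combined with the classes of type (a) given next.

\subsection{Convex sub-QCQPs}

Let $\cB=\cone\{B_0,\ldots,B_m\}$. Write $H_k=B_k^J$, and let $a_{ki}=([B_k]_{li})_{l\in J}$ for $i\in D$. We shall use the fact that every $Y\in\Sy^C_+$ with $Y^D=uu^\top$ has the form
\begin{equation}\label{eq:split}
Y=yy^\top+R,\qquad y^D=u,\qquad R\in\Sy^J_+ .
\end{equation}
If $u=0$, take $y=0$. Otherwise pad $u$ with zeros and take $y=Yu/\|u\|^2$. Then $R=Y-Yuu^\top Y/(u^\top Yu)$ is positive semidefinite and $R^D=0$.

\begin{theorem}\label{th:convex}
Assume that $H_k\succeq0$ for all $k$ and $\sum_kH_k\succ0$. Then {\rm(B)} holds, so the assertions of Theorem~\ref{th:sign} are equivalent to {\rm(A)}. Moreover, {\rm(A)} holds if for each pair $i<j$ in $D$ there are $G\in\R^{J\times J}$ and $g\in\R^J$ such that
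\begin{equation}\label{eq:lmi}
[B_k]_{ij}+a_{kj}^\top v-(Gv+g)^\top(H_kv+a_{ki})\le0\qquad(v\in\R^J,\ k=0,\ldots,m).
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{eq:split} we have $\ip{B_k}{Y-yy^\top}=\ip{H_k}{R}\ge0$, which gives (B). Inequality \eqref{eq:lmi} is linear in $B_k$, so it holds for every $B\in\cB$, with its blocks $H$ and $a_i$. If $H\succ0$, the choice $v=-H^{-1}a_i$ turns it into $[B/J]_{ij}\le0$.
\end{proof}

The left-hand side of \eqref{eq:lmi} is a quadratic polynomial in $v$ whose coefficients are affine in $(G,g)$. For each pair, the test therefore consists of $m+1$ LMIs of order $|J|+1$.

The choice $G=I^J$, $g=0$ gives a condition on each data matrix separately. For $B\in\Sy^C$ with blocks $H$ and $a_i$ as above, let $B\in\cQ(D,J)$ mean that
\begin{equation}\label{eq:Q}
H\succeq0,\qquad
\begin{pmatrix}-4B_{ij}&(a_i-a_j)^\top\\ a_i-a_j&H\end{pmatrix}\succeq0\qquad(i,j\in D,\ i\ne j).
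\end{equation}
For $J=\emptyset$, this is the cone of $Z$-matrices. For $|D|=1$, it is the cone of homogenized convex quadratic functions.

\begin{corollary}\label{co:max}
Let $D\ne\emptyset$. Every QCQP whose data matrices lie in $\cQ(D,J)$ has an exact SDP relaxation. No strictly larger convex cone in $\Sy^C$ has this property.
\end{corollary}

\begin{proof}
Since $I^J\in\cQ(D,J)$, the first statement follows from Theorems~\ref{th:sign} and~\ref{th:convex}, applied to the cone generated by $I^J$ and the data matrices.

Let a cone $\cQ'\supseteq\cQ(D,J)$ have the same property, and let $B\in\cQ'$. For $l\in J$, let $E_l$ be the matrix of the form $2y_l\sum_{i\in D}y_i$. The cone $\cQ(D,J)$ contains $\pm E_l$ and $\cZ^D$. Hence $\cB=\cone\{B,I^J,\pm E_l\ (l\in J)\}$ satisfies Theorem~\ref{th:sign}(iii), and so it satisfies (A) and (B).

Apply (B) to $u=e_i$ and $Y=e_ie_i^\top+ww^\top$, where $i\in D$ and $w\in\R^J$. The inequalities for $\pm E_l$ force $y=e_i$, and the inequality for $B$ then gives $w^\top Hw\ge0$. Thus $H\succeq0$. For $i\ne j$ in $D$, apply (A) to $B+\epsilon I^J+\sum_lc_lE_l$, with $\epsilon>0$ and $c=-(a_i+a_j)/2$. This gives
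\[
B_{ij}+\tfrac14(a_i-a_j)^\top(H+\epsilon I^J)^{-1}(a_i-a_j)\le0 .
\]
So $B+\epsilon I^J$ satisfies \eqref{eq:Q}. Letting $\epsilon\to0$, we obtain $B\in\cQ(D,J)$.
\end{proof}

\subsection{Nonconvex sub-QCQPs with one private constraint}

\begin{theorem}\label{th:one}
Let $\cB=\cone\{B_0,B_1\}$ be $J$-definite. Then {\rm(B)} holds. Hence the assertions of Theorem~\ref{th:sign} hold if and only if $B(\theta)/J\in\cZ^D$ for all $\theta\in[0,1]$ with $B(\theta)^J\succ0$, where $B(\theta)=(1-\theta)B_0+\theta B_1$.
\end{theorem}

\begin{proof}
Let $Y\in\Sy^C_+$ with $Y^D=uu^\top$, and define $E:\R\times\R^J\to\R^C$ by $E(t,w)=(tu,w)$. Index the first coordinate by $0$. By \eqref{eq:split}, $Y=EX_1E^\top$ for some $X_1\succeq0$ with $[X_1]_{00}=1$. Thus $X_1$ is feasible for
\[
\min\{\ip{E^\top B_0E}{X}: X\succeq0,\ X_{00}=1,\ \ip{E^\top B_1E}{X}\le\ip{B_1}{Y}\}.
\]
The minimum is attained by $J$-definiteness and \eqref{eq:compact}. An SDP with two linear constraints and an attained optimum has an optimal solution whose rank $r$ satisfies $r(r+1)/2\le2$ \cite{Pataki}. Here such a solution equals $(1,w)(1,w)^\top$ for some $w\in\R^J$. The vector $y=(u,w)$ satisfies $yy^\top\le_{\cB}Y$, which proves (B). The stated condition is (A).
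\end{proof}

After multiplication by $\det B(\theta)^J$, this test asks whether $\binom{|D|}{2}$ univariate polynomials of degree at most $|J|+1$ are nonpositive on an interval. By Theorem~\ref{th:sign}(ii), we may add members of $\cZ^D$ to the data matrices, and include any number of further constraints with matrices in $\cZ^D$. The same is true in Theorem~\ref{th:convex}.

\section{Examples}\label{se:examples}

The first example has an overlap of rank two and a sharp threshold. The second combines the classes of Section~\ref{se:classes}, and the third uses a different interface cone.

\begin{example}\label{ex:one}
Let $C_1=\{1,2,3\}$, $C_2=\{1,2,4,5\}$ and $w=(x_4,x_5)$. The data on $C_1$ are arbitrary $Z$-matrices. On $C_2$ we take the constraint term $\|w\|^2$ and the objective term
\[
f_\gamma(x_1,x_2,w)=-w_1^2+w_2^2-2w_1(x_1+x_2)+4w_2(x_1-x_2)-\gamma x_1x_2 .
\]
This term is not convex in $w$. The cycle $1,4,2,5$ has three negative coefficients and one positive coefficient, so the sign condition of \cite{SL} fails. The form $f_\gamma+\lambda\|w\|^2$ is positive definite in $w$ exactly for $\lambda>1$. The off-diagonal entry of its Schur complement is then
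\[
-\frac\gamma2-\frac1{\lambda-1}+\frac4{\lambda+1}=\frac{1-\gamma}2-\frac{(\lambda-3)^2}{2(\lambda^2-1)},
\]
while $\|w\|^2$ alone has Schur complement zero. So (A) holds if and only if $\gamma\ge1$. In that case SDP~\eqref{eq:sdp} is exact for every $b$, by Theorem~\ref{th:one} and Corollary~\ref{co:global}. If $\gamma<1$, then by Theorem~\ref{th:sign} some QCQP built from these two terms and $Z$-matrices on $\{1,2\}$ has an inexact relaxation.

Now minimize $f_1$ subject to $\|w\|^2\le1$, $x_1^2=x_2^2=x_3^2=1$ and $-x_3(x_1+x_2)\le0$. The identity
\[
f_1+3\|w\|^2+\tfrac32(x_1^2+x_2^2)=\tfrac12(2w_1-x_1-x_2)^2+(2w_2+x_1-x_2)^2
\]
gives $\eta\ge-6$. This value is attained by $\tX=EE^\top$, where
\[
Es=\bigl(s_1,\ s_2,\ s_3,\ (s_1+s_2)/2,\ (s_2-s_1)/2\bigr)\qquad(s\in\R^3).
\]
The block $\tX^{\{1,2\}}$ is the identity. Neither of the two sub-SDPs of \cite{KKA} induced by $\tX$ has a feasible solution of rank at most one, whereas Theorem~\ref{th:main} applies to $\tX$.
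\end{example}

\begin{example}
Let $C_p=\{p,p+1,p+2\}\cup J_p$ for $p=1,\ldots,r$, where the sets $J_p$ are disjoint sets of further nodes with variables $w^p$. Consecutive cliques share two nodes. We treat the end nodes $1$ and $r+2$ as shared, so that $D_p=\{p,p+1,p+2\}$.

For odd $p$, take the objective term $f_1(x_p,x_{p+1},w^p)$, and put $\|w^p\|^2$ into one of the constraints. For even $p$, let the term of $C_p$ in the $k$th function be
\[
\|w^p\|^2+2\sum_{i\in D_p}x_i\,(a^p_{ki})^\top w^p-2\sum_{i,j\in D_p,\ i<j}x_ix_j\qquad(k=0,\ldots,m),
\]
with arbitrary vectors $a^p_{ki}$ of norm at most $1$. These terms satisfy \eqref{eq:Q}, because $\|a^p_{ki}-a^p_{kj}\|\le2$. Finally, add arbitrary $Z$-matrices on the sets $D_p$ to all functions, and include any further constraints built from such matrices, for example $x_i^2=1$ or $x_ix_{i+1}\ge\frac12$.

By Theorems~\ref{th:convex} and~\ref{th:one} and Corollary~\ref{co:global}, SDP~\eqref{eq:sdp} is exact for all $r$, $m$ and $b$. The objective has a direction of negative curvature in every odd clique, and the coefficient of $x_iw^p_l$ may change its sign with $k$. For generic data the sparsity graph is 2-connected, so no block-clique extension divides the problem.
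\end{example}

\begin{example}
Let $C_1=\{1,2\}$, and let $C_p=\{1,2\}\cup J_p$ with $\pi(p)=1$ for $p\ge2$. Suppose that $\tr A^1_k\ge0$ for all $k$. For $p\ge2$, suppose that $\cA_p$ is $J_p$-definite and that each $B=A^p_k$ satisfies
\[
\begin{pmatrix}B_{11}+B_{22}&a_1^\top&a_2^\top\\ a_1&H&0\\ a_2&0&H\end{pmatrix}\succeq0 .
\]
This LMI holds throughout $\cA_p$, and it gives $\tr(B/J_p)\ge0$ when $H\succ0$. So the half-spaces $\cM_p=\{M:\tr M\ge0\}$ are admissible. Take $\Gamma_p=\R^2$ for $p\ge2$. Then $(\mathrm{L}_p)$ follows from \eqref{eq:split} and $H\succeq0$. At the root, $(\mathrm{L}_1)$ holds with $yy^\top=Y-\lambda_{\min}(Y)I^{C_1}$. Hence SDP~\eqref{eq:sdp} is exact for every $b$. Here the constraints may fix both $x_1x_2$ and $x_1^2-x_2^2$. The rounding changes the diagonal of the overlap block and keeps its off-diagonal entry.
\end{example}

\section{Concluding remarks}\label{se:conclusion}

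Local certificates of exactness can be combined across overlaps of any size, provided that each overlap block moves only in directions allowed by the Schur complements of the subtree below it. This extends the theorem of \cite{KKA} and makes it usable without the block-clique assumption. When the data have a positive definite nonnegative combination, the canonical local condition is necessary and sufficient for a sequential rounding, and no decomposition of the data has to be chosen.

Theorem~\ref{th:iff} characterizes exactness that persists in all scenario expansions. We do not claim that its conditions are necessary for a single instance, which may be exact for reasons that are not local. Nor do we give an efficient test for the canonical cones in general; the tests of Section~\ref{se:classes} concern the cone of $Z$-matrices. It would be useful to find other interface cones with tractable tests, and to choose the chain $V_1\subseteq\cdots\subseteq V_{\hp}$ algorithmically.

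\end{document}
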